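# GAUSSIAN WIDTH AND THE COST OF PROBING THE PARETO FRONTIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point on the Pareto curve of a regularized least-squares problem is found by minimizing $\|Ax-b\|_2$ over a level set $K$ of the regularizer. We study the cost of this step when $A$ is an operator about which only a bound $W$ on the Gaussian width of $AK$ is known. Cost is measured in passes, each of which applies $A$ and $A^T$ to $k$ vectors. Other arithmetic is not counted.

We give a randomized method that makes $O(T\log^2(8kT))$ passes and has expected error $O(W^2/(kT^3))$ in the squared residual. This holds for every compact convex $K$ if $k\ge T$, and for every convex hull of $M$ atoms if $kT\ge\log M$. The constants depend neither on the dimensions nor on the geometry of $K$. In the worst case over $K$ and $A$, the rate is optimal up to logarithmic factors. Deterministic methods cannot guarantee an error below order $W^2/(T\log 2T)$, whatever the block size.

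**Key words.** basis pursuit, atomic norm, Pareto curve, Gaussian width, sketching, acceleration, matrix-vector complexity

**AMS subject classifications.** 65K05, 68Q17, 68W20, 90C25, 90C60

## 1. General convex regularization

Let $A$ be an $m$-by-$n$ matrix, $b$ an $m$-vector, and $f$ a convex function with compact level sets. Many recovery problems take the form

$$(\mathrm P_\sigma)\qquad \underset{x}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad\|Ax-b\|\le\sigma,$$

where $\|\cdot\|$ is the two-norm. For $f(x)=\|x\|_1$, van den Berg and Friedlander [2] solve $(\mathrm P_\sigma)$ by probing the Pareto curve. Each probe is an instance of

$$(\mathrm{LS}_K)\qquad \underset{x}{\text{minimize}}\quad\|Ax-b\|\quad\text{subject to}\quad x\in K,$$

with $K=\{x\mid f(x)\le\tau\}$. They measure work by the number of products with $A$ and $A^T$. Their paper closes with two goals: to treat general convex $f$, and to solve problems that must be kept out of core.

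These goals lead to a common question. How many passes over $A$ does a probe require when the regularizer is arbitrary? The conditional-gradient method applies to every $K$ but converges slowly. The guarantees for faster methods depend on a norm or prox-function that suits both $K$ and $A$. We show that a single number, the Gaussian width of $AK$, can replace this information.

**1.1. Passes and Gaussian width.** A *pass* of block size $k$ submits matrices $X$ and $Y$ with $k$ columns each and receives $AX$ and $A^TY$. For $k=1$ this is the usual count of matrix-vector products. Larger $k$ describes the out-of-core setting, where reading $A$ is the expensive operation.

If $x^*$ solves $(\mathrm{LS}_K)$, the error of a point $x\in K$ is

$$\operatorname{err}(x):=\|Ax-b\|^2-\|Ax^*-b\|^2 .$$

When $\operatorname{err}(x)\le\epsilon^2$, both the fit $Ax$ and the residual norm are within $\epsilon$ of their optimal values.

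The Gaussian width of a bounded set $B$ is $w(B):=\mathbb E\sup_{u\in B}\langle g,u\rangle$, where $g$ always denotes a standard Gaussian vector. Such widths govern the number of measurements needed for convex recovery [7]. Suppose that $w(AK)\le W$. Theorem 4.3 shows that $O(T\log^2(8kT))$ passes suffice to obtain

$$\mathbb E\operatorname{err}(x)\le c\,\frac{W^2}{kT^3}\left(1+\min\left\{\frac Tk,\ \frac{\log M}{kT}\right\}\right).\tag{1.1}$$

Here $K$ is the convex hull of $M$ given points, and $M=\infty$ if no finite description is given. Theorem 5.1 shows that the leading factor is necessary for all $k$ and $T$.

With $\kappa=W/\epsilon\ge2$, the numbers of passes needed for error $\epsilon^2$ are as follows, up to logarithmic factors. The lower bounds are worst cases over $K$ and $A$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| any $K$, $\ k\ge\sqrt\kappa$ | $1+(\kappa^2/k)^{1/3}$ | $(\kappa^2/k)^{1/3}$ |
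| $\log M\le\kappa^{2/3}$, $\ k=1$ | $\kappa^{2/3}$ | $\kappa^{2/3}$ |
| any $K$, $\ k<\sqrt\kappa$ | $\kappa/k$ | $(\kappa^2/k)^{1/3}$ |

For example, every convex regularizer can be handled with about $\sqrt\kappa$ passes of $\sqrt\kappa$ vectors. A deterministic method may need about $\kappa^2$ passes, however large its blocks (Theorem 5.2). We do not close the gap in the last row.

**1.2. Approach.** A Gaussian sketch of $A$ with $N$ rows resolves the set $AK$ only down to the scale $W/\sqrt N$. Our method works below this scale. It solves proximal subproblems whose near-optimal sets are narrow enough for the same sketch to resolve them at every scale we need. The paper has four parts.

*The proximal subproblem (section 2).* We bound the width of the near-optimal sets by a measure of the degrees of freedom. This measure is small, for any $K$, if the center of the subproblem is perturbed at random. For finitely many atoms it can also be made small by an entropy penalty learned from a sketch.

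*Solving the subproblem (section 3).* When these widths are small, a sketched iteration converges linearly.

*Probing the curve (section 4).* An accelerated outer iteration combines the subproblems. A new sketch for each would be too expensive, so all of them share one. We show that the sequence of subproblems is nevertheless almost independent of that sketch.

*Lower bounds (section 5).* We track a dual certificate through the passes of an arbitrary randomized method applied to a Gaussian matrix. A separate construction treats deterministic methods.

**1.3. Assumption.** Sections 2–4 rest on the following hypothesis.

ASSUMPTION 1.1. *The set $K$ is nonempty, compact, and convex. The method knows $K$, $b$, and a positive number $W\ge w(AK)$. It can solve convex programs over $K$ whose data are explicit.*

In the algorithms and their analysis we scale $A$ and $b$ so that $W=1$. Write $C=AK$. A segment of length $D$ has width $D/\sqrt{2\pi}$, and so

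$$w(C)\le1,\qquad\operatorname{diam}C\le3.\tag{1.2}$$

The letter $c$ denotes positive absolute constants whose values may change. Ties among minimizers are broken by a fixed measurable rule.

We use two standard facts. First, let $S$ have $N$ rows and independent $\mathcal N(0,1/N)$ entries. For each bounded $B$ and $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,

$$\sup_{u,u'\in B}\big|\,\|S(u-u')\|-\|u-u'\|\,\big|\le c\,\frac{w(B)+\sqrt\lambda\,\operatorname{diam}B}{\sqrt N};\tag{1.3}$$

see [14]. Second, Sudakov's inequality [21, section 7.4] states that if $B$ contains $M'$ points at mutual distances at least $r$, then $r^2\log M'\le c\,w(B)^2$.

**1.4. Related work.**

*Methods for general convex sets.* The conditional-gradient method has error $O((\operatorname{diam}AK)^2/T)$; see Jaggi [10]. Sketching uses about $\kappa^2$ products in the worst case. The iterative Hessian sketch of Pilanci and Wainwright [20] converges linearly when the number of rows exceeds the squared width of a transformed tangent cone. Algorithm 1 is their iteration, analyzed on sublevel sets.

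*Cube-root bounds.* The closest result is due to Karmarkar, O'Carroll, and Sidford [11]. They solve games between a Euclidean ball and a simplex deterministically with $(D/\epsilon)^{2/3}$ products, where $D$ bounds the column norms. Their bound hides powers of the logarithm of the number of columns. For the ordinary one-norm and $k=1$, our result refines these logarithms and the error measure. For atomic norms with exponentially many atoms the hidden factors are polynomial in the dimension, and for a general convex set there is no finite list of columns.

Ouyang [19] and Loginov et al. [16] obtain rates of order $T^{-3}$ on the one-norm ball for objectives that are smooth in the Euclidean norm; see [6] for the nonsmooth counterpart. These results involve $\|A\|_2\,w(K)$, which can be arbitrarily larger than $w(AK)$. For Euclidean problems, cube-root bounds in terms of the trace of the Hessian appear in Liu et al. [15].

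*Lower bounds.* Wu and Fang [22] prove randomized lower bounds with exponent $2/3$ for single products. Like Braverman et al. [3], they use the fact that the unobserved part of a Gaussian ensemble remains random. We use the same fact, together with a certificate whose growth depends on the number of passes. Our deterministic example adapts the chain of Kornowski and Shamir [12].

*Borrowed tools.* The outer iteration is Nesterov's scheme [18] with stochastic gradients [13] and Gaussian smoothing [8]. Lemma 2.2 is akin to concentration results for intrinsic volumes [17]. The penalty in Lemma 2.3 combines chaining with a multiscale entropy of the kind used in [4, 5]. Using noise to permit reuse of random data is an idea from adaptive data analysis [9].

## 2. The proximal subproblem

Let $R:K\to[0,\Omega]$ be a continuous convex penalty, possibly zero. For a center $a\in\mathbb R^m$, consider

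$$\underset{x\in K}{\text{minimize}}\quad p_a(x):=R(x)+\tfrac12\|Ax-a\|^2.\tag{2.1}$$

Denote the optimal value by $p_a^*$. All minimizers have the same image under $A$, which we call $u(a)$. The near-optimal sets are

$$L_t(a):=\{x\in K\mid p_a(x)\le p_a^*+t^2/2\}.$$

Strong convexity in $Ax$ gives $\|Ax-u(a)\|\le t$ for $x\in L_t(a)$.

**2.1. Degrees of freedom.** The function

$$h(a):=\max_{x\in K}\big\{\langle a,Ax\rangle-\tfrac12\|Ax\|^2-R(x)\big\}=\tfrac12\|a\|^2-p_a^*$$

is the conjugate of a 1-strongly convex function. It is therefore convex, and its gradient $u(a)\in C$ is 1-Lipschitz. Every convex function with a 1-Lipschitz gradient satisfies

$$\|\nabla h(a)-\nabla h(v)\|^2\le\langle a-v,\nabla h(a)-\nabla h(v)\rangle.\tag{2.2}$$

For $\rho>0$, define

$$\operatorname{df}_\rho(a):=\frac2{\rho^2}\big(\mathbb E\,h(a+\rho g)-h(a)\big).$$

This is a smoothed version of the divergence of $u$, the usual count of degrees of freedom. The definition of $h$ gives

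$$h(a+\rho g)-h(a)=\max_{x\in K}\big\{\rho\langle g,Ax\rangle-(p_a(x)-p_a^*)\big\}.\tag{2.3}$$

LEMMA 2.1. *Let $t,d>0$. If $\operatorname{df}_\rho(a)\le d$ for $\rho=t/\sqrt d$, then $w(AL_t(a))\le t\sqrt d$.*

*Proof.* Restrict the maximum in (2.3) to $L_t(a)$ and take expectations. This yields $\rho\,w(AL_t(a))\le\rho^2d/2+t^2/2=t^2$. ∎

**2.2. Random centers.** At a particular center the degrees of freedom can be as large as $m$. After a Gaussian perturbation of size $s$ they are at most of order $1/s$, regardless of $K$.

LEMMA 2.2. *Let $v\in\mathbb R^m$ and $s,\rho,\lambda>0$. With probability at least $1-2e^{-\lambda}$,*

$$\operatorname{df}_\rho(v+sg)\le(3+13\sqrt\lambda)/s+2\lambda .$$

*Proof.* Put $h_r(a)=\mathbb E\,h(a+rg)$ and $\tilde h=\int_0^\rho(2r/\rho^2)\,h_r\,dr$. Then $\tilde h$ is twice continuously differentiable, $0\preceq\nabla^2\tilde h\preceq I$, and $\nabla\tilde h$ takes values in $C$. The heat equation $\partial_rh_r=r\operatorname{tr}\nabla^2h_r$ shows that

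$$\operatorname{tr}\nabla^2\tilde h(a)=\operatorname{df}_\rho(a).$$

Let $\xi(g)=\big(\nabla\tilde h(v+sg)-\nabla\tilde h(v)\big)/s$. The map $g\mapsto g+\xi(g)$ is the gradient of a strongly convex $C^2$ function, and so it is a diffeomorphism of $\mathbb R^m$. Changing variables in the Gaussian integral gives

$$\mathbb E\Big[\det\big(I+\nabla^2\tilde h(v+sg)\big)\exp\big(-\langle g,\xi\rangle-\tfrac12\|\xi\|^2\big)\Big]=1.$$

We have $\log(1+z)\ge z/2$ on $[0,1]$, and (2.2) applied to $\tilde h$ gives $\|\xi\|^2\le\langle g,\xi\rangle$. By Markov's inequality,

$$\tfrac12\operatorname{df}_\rho(v+sg)\le\tfrac32\langle g,\xi\rangle+\lambda$$

with probability at least $1-e^{-\lambda}$.

Finally, $s\langle g,\xi\rangle\le\sup_{u\in C}\langle g,u-\nabla\tilde h(v)\rangle$. By (1.2), this supremum has mean at most 1 and is 3-Lipschitz in $g$. Gaussian concentration bounds it by $1+3\sqrt{2\lambda}$ with probability at least $1-e^{-\lambda}$. ∎

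**2.3. Finitely many atoms.** Random centers introduce variance, which must be averaged away. With finitely many atoms, a penalty can control the degrees of freedom instead.

Suppose that $K$ is the convex hull of the $M\ge2$ columns of a known matrix $P$. A product with $AP$ or its transpose costs one product with $A$ or $A^T$. We may thus replace $A$ by $AP$ and take $K$ to be the unit simplex in $\mathbb R^M$. Let $A_i$ denote the columns of $A$, and let KL denote relative entropy.

LEMMA 2.3. *Let $K$ be the unit simplex and let $d>0$. In each case below, the given data determine a penalty $R$ for which $\operatorname{df}_\rho(a)\le d$ for all $a$ and $\rho$.*

(a) *Symmetric estimates of all distances $\|A_i-A_{i'}\|$ are given, with additive error at most $r\le1$. Then $\Omega\le c\,j_*(j_*+r^2\log M)/d$, where $j_*=\lceil\log_2(4/r)\rceil$.*

(b) *A positive bound $D\ge\max_i\|A_i\|$ is given. Then $\Omega\le4D^2(\log M)/d$.*

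*Proof.* (a) Let $\mathcal N_0=\{1,\dots,M\}$. For $j=1,\dots,j_*$, let $\mathcal N_j$ be a maximal subset of $\mathcal N_{j-1}$ whose estimated pairwise distances exceed $2^jr$. Assign to each element of $\mathcal N_{j-1}$ a parent in $\mathcal N_j$ at estimated distance at most $2^jr$. All estimates are at most 4, so $\mathcal N_{j_*}$ is a single point.

For $j<j_*$ and $i\in\mathcal N_j$, let $e_{ji}$ be $A_i$ minus the column of its parent. Then $\|e_{ji}\|\le r_j:=3\cdot2^jr$. For $j\ge1$, the columns indexed by $\mathcal N_j$ are $r_j/6$-separated. Sudakov's inequality therefore gives $r_j^2\log|\mathcal N_j|\le c$.

For $x\in K$, let $x^{(j)}$ be the probability vector on $\mathcal N_j$ obtained by moving each mass to its ancestor. Define

$$R(x)=\sum_{j<j_*}\alpha_j\operatorname{KL}\big(x^{(j)}\,\|\,\text{uniform}\big),\qquad\alpha_j=4j_*r_j^2/d .$$

Then $0\le R\le\sum_j\alpha_j\log|\mathcal N_j|$, which proves the bound on $\Omega$.

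Let $z$ solve (2.1). The term $j=0$ forces all entries of $z$ to be positive, so $R$ is differentiable there. First-order optimality, and telescoping along the tree, give

$$p_a(x)-p_a^*\ge\sum_j\alpha_j\operatorname{KL}(x^{(j)}\|z^{(j)}),\qquad A(x-z)=\sum_j\sum_ix_i^{(j)}(e_{ji}-\bar e_j),$$

where $\bar e_j=\sum_iz^{(j)}_ie_{ji}$. Insert these in (2.3) and maximize separately over each $x^{(j)}$. The variational formula for relative entropy yields

$$h(a+\rho g)-h(a)\le\rho\langle g,Az\rangle+\sum_j\alpha_j\log\sum_iz_i^{(j)}\exp\big(\rho\langle g,e_{ji}-\bar e_j\rangle/\alpha_j\big).$$

Since $\|e_{ji}-\bar e_j\|\le2r_j$, Jensen's inequality bounds the expectation by $\sum_j2\rho^2r_j^2/\alpha_j=\rho^2d/2$.

(b) Apply the same argument with a single level, taking $e_{0i}=A_i$ and $\alpha_0=4D^2/d$. ∎

## 3. Solving the subproblem

Let $S$ be as in (1.3). The sketch $SA$ costs $N$ products with $A^T$ and is then available explicitly. Algorithm 1 uses it in place of $A$ in the quadratic term of (2.1).

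---

**Algorithm 1:** Sketched iteration for (2.1).

**Input:** center $a$, sketch $SA$, a point $\bar u_0\in C$, iteration count $I$

1. $x_0\leftarrow\arg\min_{x\in K}\ R(x)+\langle A^T(\bar u_0-a),x\rangle$  [linearized first step]
2. **for** $j=0,\dots,I-1$ **do**
3. $\quad x_{j+1}\leftarrow\arg\min_{x\in K}\ R(x)+\langle A^T(Ax_j-a),x\rangle+\tfrac12\|SA(x-x_j)\|^2$
4. **return** $x_I$

---

The algorithm makes $2I+1$ passes. With block size $k$, the same passes serve $k$ different centers.

LEMMA 3.1. *Fix $a$, and let $t_j=3\cdot2^{-j}$. Suppose that $w(AL_{t_j}(a))\le t_j\sqrt d$ for all $j<I$. If $\lambda\ge1$ and $N\ge c(d+\lambda)$, then $x_I\in L_{t_I}(a)$ with probability at least $1-2Ie^{-\lambda}$.*

*Proof.* The set $AL_{t_j}(a)$ has diameter at most $2t_j$. With the stated probability, the deviation in (1.3) on this set is at most $t_j/40$ for every $j<I$. Consequently,

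$$\big|\,\|SA(x-x')\|^2-\|A(x-x')\|^2\big|\le t_j^2/8\qquad\text{for all }x,x'\in L_{t_j}(a).\tag{3.1}$$

We show by induction that $x_j\in L_{t_j}(a)$. Up to a constant, the objective in step 1 is $p_a(x)-\frac12\|Ax-\bar u_0\|^2$. Hence $x_0\in L_3(a)$ by (1.2).

Up to a constant, the objective in step 3 is the convex function

$$\tilde p(x)=p_a(x)+\tfrac12\|SA(x-x_j)\|^2-\tfrac12\|A(x-x_j)\|^2.$$

By (3.1) and the induction hypothesis, $|\tilde p-p_a|\le t_j^2/16$ on $L_{t_j}(a)$. Let $z$ solve (2.1). Every point $x$ of the segment from $z$ to $x_{j+1}$ has $\tilde p(x)\le\tilde p(z)$. If such a point lies in $L_{t_j}(a)$, it therefore satisfies $p_a(x)-p_a^*\le t_j^2/8$.

Along the segment, the continuous function $p_a-p_a^*$ thus starts at zero and avoids the interval $(t_j^2/8,\,t_j^2/2]$. Its value at $x_{j+1}$ is at most $t_j^2/8=t_{j+1}^2/2$. ∎

## 4. Probing the curve

Fix integers $k,T\ge1$, and let $s$ be either $1/(kT)$ or $1/(kT^2)$. Set

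$$\ell=\log(8kT),\qquad\delta=e^{-3\ell},\qquad\beta=\frac1{4T},\qquad\theta=4\beta^2,\qquad J=\lceil3\ell/\beta\rceil,$$

$$\eta=\frac{\delta\theta s}{\sqrt{Jk}},\qquad I=\lceil\log_2(3/\eta)\rceil,\qquad\lambda=\log(4JkI/\delta).$$

Then $J=O(T\ell)$, while $I$ and $\lambda$ are $O(\ell)$. Choose $d=c_1kT\ell^2$ and $N=\lceil c_2kT\ell^2\rceil$. The absolute constant $c_1\ge1$ is taken large enough that

$$d\ge(3+13\sqrt\lambda)\,kT+2\lambda.\tag{4.1}$$

The constant $c_2$ is taken large enough that Lemma 3.1 applies and that the right side of (1.3), for $B=C$, is at most $(kT)^{-1/2}$.

---

**Algorithm 2:** Accelerated probe for $(\mathrm{LS}_K)$.

**Input:** $k$, $T$, penalty $R$, perturbation size $s$

1. Draw $S$ and compute $SA$.  [one sketch for all subproblems]
2. Fix $x'\in K$ and set $\bar x_0\leftarrow\arg\max_{x\in K}\langle A^T(b-Ax'),x\rangle$.
3. $\bar u_0\leftarrow A\bar x_0$, $\quad y_0\leftarrow z_0\leftarrow\bar u_0+(b-\bar u_0)/\theta$
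4. **for** $t=1,\dots,J$ **do**
5. $\quad v_t\leftarrow(1-\beta)y_{t-1}+\beta z_{t-1}$
6. $\quad a_{ti}\leftarrow v_t+sg_{ti}$ for $i=1,\dots,k$  [fresh Gaussian vectors]
7. $\quad x_{ti}\leftarrow$ output of Algorithm 1 at $a_{ti}$  [all $i$ together]
8. $\quad\bar x_t\leftarrow(1-\beta)\bar x_{t-1}+(\beta/k)\sum_ix_{ti}$, $\quad\bar u_t\leftarrow A\bar x_t$
9. $\quad z_t\leftarrow\bar u_t+(b-\bar u_t)/\theta$, $\quad y_t\leftarrow(1-\beta)y_{t-1}+\beta z_t$
10. **return** whichever of $\bar x_0$ and $\bar x_J$ has the smaller residual

---

The number of passes is $\lceil N/k\rceil+O(JI)=O(T\ell^2)$. Step 2 and (1.2) give, for all $u\in C$,

$$\langle b-\bar u_0,u-\bar u_0\rangle\le\langle Ax'-\bar u_0,u-\bar u_0\rangle\le9.\tag{4.2}$$

In particular, the returned point always has error at most 18.

**4.1. Convergence with accurate subproblems.** Say that a call in step 7 *fails* if its output is not in $L_\eta(a_{ti})$. For the analysis, define the *repaired* iteration to be Algorithm 2 with the output of each failed call replaced by an exact solution of (2.1).

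LEMMA 4.1. *The repaired iteration satisfies*

$$\tfrac12\,\mathbb E\operatorname{err}(\bar x_J)\le\frac{\Omega+2s}{4T^2}+\frac s{kT}+10\delta.$$

*Proof.* Define

$$H(v)=\mathbb E\,h(v+sg),\qquad q(u)=\frac{\|u-b\|^2}{2\theta}-\frac{\|u\|^2}2,\qquad\psi(y)=\max_u\{-\langle y,u\rangle-q(u)\}.$$

The function $H$ is convex with a 1-Lipschitz gradient. The quadratic $q$ has Hessian $\mu I$, where $\mu=1/\theta-1>0$. Also $z_t=-\nabla q(\bar u_t)$, so that

$$\psi(z_t)=-\langle z_t,\bar u_t\rangle-q(\bar u_t).\tag{4.3}$$

We follow the potential

$$\Gamma_t=H(y_t)+\psi(y_t)+q(\bar u_t)+\tfrac12\|\bar u_t\|^2.$$

Jensen's inequality gives $H\ge h$. Testing the definitions of $h$ and $\psi$ at $x^*$ and $Ax^*$ then shows that

$$\Gamma_t\ge\operatorname{err}(\bar x_t)/(2\theta)-\Omega.\tag{4.4}$$

On the other hand, $H\le h+s$ because $w(C)\le1$. By (4.3), the bound $R\ge0$, and (4.2),

$$\Gamma_0\le s+\max_{u\in C}\langle z_0-\bar u_0,u-\bar u_0\rangle\le s+9/\theta.\tag{4.5}$$

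Now condition on $S$ and on everything that precedes step 6 of iteration $t$. Write $v=v_t$ and $\hat u=k^{-1}\sum_iAx_{ti}$. We need three estimates.

First, the exact fits $u(a_{ti})$ are independent with mean $\nabla H(v)$. By (2.2), the variance of each is at most

$$\mathbb E\|u(v+sg)-u(v)\|^2\le s\,\mathbb E\langle g,u(v+sg)-u(v)\rangle\le s.$$

Their average is within $\eta$ of $\hat u$. Hence

$$\mathbb E\|\hat u-\nabla H(v)\|^2\le2s/k+2\eta^2.\tag{4.6}$$

Second, $x_{ti}\in L_\eta(a_{ti})$ and $R\ge0$ imply $h(a_{ti})\le\langle a_{ti},Ax_{ti}\rangle-\frac12\|Ax_{ti}\|^2+\eta^2/2$. Averaging gives

$$H(v)\le\mathbb E\big[\langle v,\hat u\rangle-\tfrac12\|\hat u\|^2\big]+s+\eta^2/2.\tag{4.7}$$

Third, $y_{t-1}$ and $v$ lie in the convex set $-\nabla q(C)$, whose diameter is at most $3/\theta$. Convexity of $H$ gives

$$H(v)+\mathbb E\langle\hat u,y_{t-1}-v\rangle\le H(y_{t-1})+3\eta/\theta.\tag{4.8}$$

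Smoothness and Young's inequality show that

$$H(y_t)\le H(v)+\langle\hat u,y_t-v\rangle+\tfrac12\|\hat u-\nabla H(v)\|^2+\|y_t-v\|^2.$$

Substitute $y_t-v=(1-\beta)(y_{t-1}-v)+\beta(z_t-v)$ in the inner product and apply (4.6)–(4.8). The terms containing $\eta$ total at most $5\eta/\theta\le\beta s$. Therefore

$$\mathbb E\,H(y_t)\le(1-\beta)H(y_{t-1})+\mathbb E\big[\beta\langle\hat u,z_t\rangle-\tfrac\beta2\|\hat u\|^2+\|y_t-v\|^2\big]+2\beta s+s/k.\tag{4.9}$$

Let $\Delta=\bar u_t-\bar u_{t-1}$. Then $y_t-v=-\beta\mu\Delta$ and $\beta(\hat u-\bar u_t)=(1-\beta)\Delta$. The second identity and (4.3) give

$$\beta\langle\hat u,z_t\rangle+\beta\psi(z_t)+q(\bar u_t)=(1-\beta)\big(q(\bar u_{t-1})-\tfrac\mu2\|\Delta\|^2\big).$$

By convexity,

$$\psi(y_t)\le(1-\beta)\psi(y_{t-1})+\beta\psi(z_t),\qquad\|\bar u_t\|^2\le(1-\beta)\|\bar u_{t-1}\|^2+\beta\|\hat u\|^2.$$

Combine these three relations with (4.9). The coefficient of $\|\Delta\|^2$ is $\mu\big(\beta^2\mu-(1-\beta)/2\big)$, which is negative because $\beta^2\mu\le1/4$ and $\beta\le1/4$. Thus

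$$\mathbb E\,\Gamma_t\le(1-\beta)\Gamma_{t-1}+2\beta s+s/k.$$

Since $(1-\beta)^J\le\delta$, iterating from (4.5) gives $\mathbb E\,\Gamma_J\le\delta(s+9/\theta)+2s+s/(k\beta)$. The lemma follows from (4.4). ∎

**4.2. Reusing the sketch.** Lemma 3.1 requires a center that is independent of $S$, whereas Algorithm 2 computes its centers with the help of $S$. The exact fit $u(a)$, however, does not involve $S$. The sketch can influence later centers only through errors of size $\eta$, and the perturbation in step 6 hides such errors.

LEMMA 4.2. *Suppose that $R$ is fixed independently of $S$. Suppose also that $s=1/(kT)$, or that $\operatorname{df}_\rho(a)\le d$ for all $a$ and $\rho$. Then the probability that some call in the repaired iteration fails is at most $2\delta$.*

*Proof.* Define the *ideal* iteration by solving every subproblem exactly. Its centers are independent of $S$.

Consider one ideal center and one of the scales $\rho=t_j/\sqrt d$. Under the second hypothesis, $\operatorname{df}_\rho\le d$ at this center. Under the first, the same holds with probability at least $1-2e^{-\lambda}$, by Lemma 2.2 and (4.1). Lemmas 2.1 and 3.1 now show that Algorithm 1, if run at all the ideal centers, would fail somewhere with probability at most $4JkIe^{-\lambda}=\delta$.

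It remains to compare the two iterations. Fix $S$ and a list of centers for iterations $1,\dots,t-1$. This list determines a point $v_t$ under the repaired rule and a point $v_t^\circ$ under the ideal rule. Corresponding subproblem fits differ by at most $\eta$. Steps 5, 8, and 9 form convex combinations and apply one affine map with Lipschitz constant $\mu\le1/\theta$. Hence

$$\|v_t-v_t^\circ\|\le\eta/\theta.$$

The next $k$ centers are independent, with law $\mathcal N(v_t,s^2I)$ in one iteration and $\mathcal N(v_t^\circ,s^2I)$ in the other. By the chain rule, the relative entropy between the two joint laws of $S$ and all the centers is at most

$$\frac{Jk\eta^2}{2\theta^2s^2}=\frac{\delta^2}2.$$

Pinsker's inequality bounds their total variation distance by $\delta/2$. Failure is determined by $S$ and the centers, so the result follows. ∎

**4.3. Cost of a probe.** We can now state the main result.

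THEOREM 4.3. *Let Assumption 1.1 hold, and let $k,T\ge1$ be integers. In each case below, a randomized method makes $O(T\log^2(8kT))$ passes of block size $k$ and returns $x\in K$ with the stated error. All constants are absolute.*

(a) *For every $K$,*
$$\mathbb E\operatorname{err}(x)\le c\,\frac{W^2}{kT^3}\Big(1+\frac Tk\Big).$$

(b) *If $K$ is the convex hull of $M\ge2$ given atoms, then*
$$\mathbb E\operatorname{err}(x)\le c\,\frac{W^2}{kT^3}\Big(1+\frac{\log M}{kT}\Big).$$

(c) *If, in addition, the images of the atoms under $A$ are known to have norm at most $D$, then*
$$\mathbb E\operatorname{err}(x)\le c\,\frac{D^2\log M}{kT^3}.$$

*Proof.* Algorithm 2 agrees with the repaired iteration unless a call fails, and its error never exceeds 18. Under the hypotheses of Lemma 4.2, Lemma 4.1 therefore gives

$$\mathbb E\operatorname{err}(x)\le\frac{\Omega+2s}{2T^2}+\frac{2s}{kT}+56\delta,\qquad\delta\le\frac1{kT^3}.\tag{4.10}$$

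(a) Take $R=0$ and $s=1/(kT)$ in (4.10).

(b) Pass to the simplex as in section 2.3. Spend $\lceil N/k\rceil$ passes on a preliminary sketch that is independent of $S$. By (1.3), except with probability $\delta$, it estimates all distances between columns to within $r=(kT)^{-1/2}$. Build $R$ from these estimates as in Lemma 2.3(a). Since $j_*=O(\ell)$ and $d\ge kT\ell^2$, accurate estimates give

$$\Omega\le\frac c{kT}\Big(1+\frac{\log M}{kT}\Big).$$

Condition on the preliminary sketch and apply (4.10) with $s=1/(kT^2)$. The event that the estimates are inaccurate adds at most $18\delta$ to the expected error.

(c) We may take $W=D\sqrt{2\log M}$. After scaling to $W=1$, Lemma 2.3(b) gives $\Omega\le2/d$. Apply (4.10) with $s=1/(kT^2)$. ∎

Parts (a) and (b) together give (1.1). Neither requires a norm on the space of unknowns or any information on the singular values of $A$.

**4.4. Root finding.** As in other level-set methods [1, 2], a solver for the probes yields a solver for $(\mathrm P_\sigma)$.

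COROLLARY 4.4. *Suppose that $(\mathrm P_\sigma)$ is feasible, and that its optimal value $\tau_\sigma$ lies in a known interval $[\tau_-,\tau_+]$ with $\tau_-\ge\min f$. Let $W\ge w(A\{f\le\tau_+\})$ be known, let $\kappa=W/\epsilon$, and set*

$$T=\big\lceil(\kappa^2/k)^{1/3}+\kappa/k\big\rceil.$$

*For any integer $j\ge1$, $O\big(j\log(2j)\,T\log^2(8kT)\big)$ passes of block size $k$ suffice to find, with probability at least $0.9$, a point $x$ with*

$$f(x)\le\tau_\sigma+2^{-j}(\tau_+-\tau_-),\qquad\|Ax-b\|^2\le\sigma^2+\epsilon^2.$$

*Proof.* Theorem 4.3(a), with a constant multiple of $T$, gives expected error at most $\epsilon^2/2$ for any $\tau$ in the interval. By Markov's inequality, the best of $O(\log2j)$ independent runs has error at most $\epsilon^2$, except with probability $0.1/(j+1)$.

Probe $\tau_+$, and then bisect $j$ times. Accept a value of $\tau$ as the new upper endpoint if the squared residual found is at most $\sigma^2+\epsilon^2$. If all probes are accurate, every probed $\tau\ge\tau_\sigma$ is accepted, so the lower endpoint never exceeds $\tau_\sigma$. Return the point found at the last accepted value. ∎

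## 5. Lower bounds

The methods considered here may perform unlimited computation between passes and may submit arbitrary real vectors. We no longer normalize $W$.

**5.1. Randomized methods.** A method can spend its $kT$ products on a large sketch, on a deep Krylov space, or on any mixture of the two. The proof below accounts for all of these choices.

THEOREM 5.1. *For all integers $k,T\ge1$ there are a dimension $m=n=O(kT)$, a vector $b$, a Euclidean ball $K$, and a number $W>0$ with the following property. For each randomized method that makes at most $T$ passes of block size $k$, there is a matrix $A$ with $w(AK)\le W$ such that*

$$\operatorname{err}(x)\ge c\,\frac{W^2}{kT^3}$$

*with probability at least $0.9$. The same holds with a one-norm ball in place of $K$ if the bound is divided by $\log(8kT)$.*

*Proof.* Let $n=c_0kT$, where $c_0\ge42$ is a large integer constant. Let $A$ be $n$-by-$n$ with independent standard Gaussian entries, and let $b$ be a fixed unit vector. Condition on the random choices of the method, and treat its output as a query in pass $T+1$. We show that the output has a large residual and that a much better point exists.

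*What has been revealed.* We maintain subspaces $V$ and $U$ with $AV\subseteq U$, and reveal $A$ on $V$ and $A^T$ on $U$. Conditional on this information, the block of $A$ from $V^\perp$ to $U^\perp$ is standard Gaussian. This follows by induction from rotational invariance; see [22, Lemma 5.1]. Define

$$\mathcal Y=\{y\in U\mid A^Ty\perp V\},\qquad\mathcal F=A^T\mathcal Y,\qquad\mathcal R=(V+\mathcal F)^\perp.$$

The matrix $A$ is almost surely invertible. Hence $\dim\mathcal F=\dim U-\dim V$, and $\mathcal R$ and $U^\perp$ have the same dimension $\nu$. Let $\Lambda:\mathcal F\to\mathcal Y$ be the inverse of $A^T$, and put

$$\Theta=1+\|\Lambda\|_F^2.$$

Information is revealed in steps of three types. Each involves $j\le k$ orthonormal vectors. The letter $P$ denotes orthogonal projection.

1. Choose $Q$ with columns in $U^\perp$. Reveal $A^TQ$, and add the columns to $U$.
2. Choose $X$ with columns in $\mathcal R$. Reveal $AX$, form the QR factorization $P_{U^\perp}AX=QB$, and reveal $A^TQ$. Add the columns of $X$ to $V$ and those of $Q$ to $U$.
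3. Proceed as in type 2, but with the columns of $X$ in $\mathcal F$.

A step of type 2 leaves $\mathcal Y$ unchanged, because the new space contains the old one and has the same dimension. One pass can therefore be answered by three steps. Types 2 and 3 cover the projections on $\mathcal R$ and $\mathcal F$ of the queries to $A$, and type 1 covers the queries to $A^T$.

We start from $U=V=\{0\}$ with a step of type 1 in which $Q=b$. There are at most $7T$ steps in all, so $\nu-j-1\ge n/2$ throughout. We use repeatedly that a $\nu$-by-$j$ standard Gaussian matrix $Z$ satisfies

$$\mathbb E\,(Z^TZ)^{-1}=I/(\nu-j-1).\tag{5.1}$$

Primes denote values after a step, and expectations within a step are conditional on the past.

*Growth of $\Theta$.* In a step of type 1, the columns of $G=A^TQ$ are standard Gaussian in $V^\perp$. The matrix $Y=Q-\Lambda P_{\mathcal F}G$ has columns in $\mathcal Y'$. Its image $Z:=A^TY=P_{\mathcal R}G$ is independent of $Y$. Thus $\mathcal F'=\mathcal F\oplus\operatorname{range}Z$ and

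$$\Theta'=\Theta+\operatorname{tr}\big[(Z^TZ)^{-1}Y^TY\big].$$

Since $\mathbb E\|Y\|_F^2=j\Theta$, (5.1) gives $\mathbb E\,\Theta'\le(1+2k/n)\Theta$.

In a step of type 3, let $\mathcal F_0$ be the orthogonal complement of the columns of $X$ in $\mathcal F$. Let $\Lambda_0$ be the restriction of $\Lambda$ to $\mathcal F_0$. We have

$$A^TQ=XB^T+G.$$

Here $B^TB$ is distributed as $Z^TZ$ in (5.1), and $G$ is standard Gaussian in $\mathcal F_0\oplus\mathcal R$ and independent of $(Q,B)$. Put $Y=Q-\Lambda(XB^T+P_{\mathcal F_0}G)$. Again $Z:=A^TY=P_{\mathcal R}G$ is independent of $Y$. Now $\mathcal F'=\mathcal F_0\oplus\operatorname{range}Z$, and so

$$\mathbb E\,\Theta'=1+\|\Lambda_0\|_F^2+\frac{j+\nu\|\Lambda X\|_F^2+j\|\Lambda_0\|_F^2}{\nu-j-1}\le\Big(1+\frac{4k}n\Big)\Theta.$$

Initially $\Theta=1$, and $(1+6k/n)^{7T}\le e$. By the maximal inequality for nonnegative supermartingales, $\Theta\le100e$ at all steps with probability at least $0.99$.

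*A dual certificate.* We maintain $y\in\mathcal Y$ with $b^Ty=1$, and write $p=A^Ty$. After the initial step, take $y=b$, so that $\mathbb E\|p\|^2=n$. Only steps of type 3 require a change. In such a step, set

$$\zeta=B^{-T}X^Tp,\qquad\mathcal F_1=\{z\in\mathcal F_0\mid b^T\Lambda z=0\},\qquad y'=y-Q\zeta+\Lambda P_{\mathcal F_1}G\zeta.$$

Then $b^Ty'=1$ and

$$p'=P_{\mathcal F_0}p-(I-P_{\mathcal F_1})G\zeta.$$

This vector is orthogonal to $V'$, so $y'\in\mathcal Y'$. The columns of $(I-P_{\mathcal F_1})G$ are standard Gaussian in a space of dimension at most $\nu+1$. By (5.1), $\mathbb E\|\zeta\|^2=\|X^Tp\|^2/(\nu-j-1)$. Because $G$ is centered and $Q\zeta\perp U$, the cross terms vanish in expectation. Therefore

$$\mathbb E\|p'\|^2\le\Big(1+\frac{6k}n\Big)\|p\|^2,\qquad\mathbb E\|y'\|^2\le\|y\|^2+\frac{2\Theta\|p\|^2}n.$$

It follows that the unconditional mean of $\|p\|^2$ is at most $en$ at every step. Stop the process if $\Theta$ exceeds $100e$. There are at most $2T$ steps of type 3, so the stopped process has $\mathbb E\|y\|^2\le1+400e^2T\le3000T$. With probability at least $0.98$, the final certificate thus satisfies $\|y\|^2\le3\cdot10^5\,T$.

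The output $x$ lies in $V$, and hence $y^T(b-Ax)=1$. On this event,

$$\|Ax-b\|^2\ge\gamma/T,\qquad\gamma:=1/(3\cdot10^5).\tag{5.2}$$

*A better point.* Let $\alpha=2k(2k-1)/n$, and consider

$$\omega:=\min_z\ \|Az-b\|^2+\alpha\|z\|^2=\alpha\,b^T(AA^T+\alpha I)^{-1}b.$$

Let $\tilde A$ consist of the first $n-2k$ rows of $A$. Rotational invariance, interlacing of singular values, and (5.1) give

$$\mathbb E\,\omega=\frac1n\,\mathbb E\sum_i\frac\alpha{\sigma_i(A)^2+\alpha}\le\frac{2k+\alpha\,\mathbb E\operatorname{tr}(\tilde A\tilde A^T)^{-1}}n\le\frac{4k}n.$$

With probability at least $0.99$ we have $\omega\le400k/n$. If $c_0\ge800/\gamma$, the minimizer then satisfies

$$\|Az-b\|^2\le\gamma/(2T),\qquad\|z\|^2\le200/k.$$

Take $K$ to be the Euclidean ball of radius $\sqrt{200/k}$. With probability at least $0.99$, $\|A\|_F\le10n$, and then $w(AK)\le W:=10n\sqrt{200/k}$. Note that $W^2=O(kT^2)$.

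With probability at least $0.96$, both $w(AK)\le W$ and, by (5.2), $\operatorname{err}(x)\ge\gamma/(2T)\ge cW^2/(kT^3)$. Averaging over $A$ yields one admissible matrix on which the error bound holds with probability at least $0.9$.

For the last assertion, use the one-norm ball of radius $\sqrt{200n/k}$, which also contains $z$. With probability at least $0.99$, all columns of $A$ have norm at most $2\sqrt n$. In that case $w(AK)^2\le1600\,n^2\log(2n)/k$, and the same argument applies. ∎

**5.2. Deterministic methods.** Without randomization, a bound on the width permits essentially no improvement on the conditional-gradient rate.

THEOREM 5.2. *Let $k,T\ge1$ be integers. Set $L=T+1$, $n=2^L(kL+1)$, and $m=(k+1)L$. Let $K$ be the unit one-norm ball in $\mathbb R^n$, and let $b$ be a unit vector. For every deterministic method that makes at most $T$ passes of block size $k$, there is a matrix $A$ with*

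$$w(AK)^2\le32\log(2L)\qquad\text{and}\qquad\operatorname{err}(x)\ge1/L.$$

*Proof.* We construct orthonormal vectors $z_1=b,z_2,\dots,z_L$ and vectors $f_1,\dots,f_L$. With $z_{L+1}=0$, the matrix is

$$A=\sum_{t=1}^L(z_t-z_{t+1})f_t^T.$$

Treat the output as a query to $A$ in pass $L$, and let $\mathcal I_0=\{1,\dots,n\}$.

On receiving the queries of pass $t$, consider the vectors that are supported on $\mathcal I_{t-1}$, have entries in $[-1,1]$, and are orthogonal to all queries to $A$ so far. Let $f_t$ be a vertex of this polytope. All but at most $kL$ of its entries on $\mathcal I_{t-1}$ equal $\pm1$. After a possible change of sign, the set $\mathcal I_t$ on which $f_t=1$ satisfies

$$|\mathcal I_t|+kL\ge\tfrac12\big(|\mathcal I_{t-1}|+kL\big).$$

The choice of $n$ ensures that $\mathcal I_L$ is nonempty.

If $t<L$, also choose $z_{t+1}$ orthogonal to $z_1,\dots,z_t$ and to all queries to $A^T$ so far. The terms of $A$ with index larger than $t$ vanish on the queries of pass $t$. That pass can therefore be answered consistently from the vectors already chosen.

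A column indexed by $\mathcal I_L$ equals $b$, so the optimal residual is zero. Every other column has the form $z_1-z_t+\alpha(z_t-z_{t+1})$ with $|\alpha|\le1$. Hence $AK\subseteq4\operatorname{conv}\{\pm z_t\}$, which gives the bound on the width. Finally, the output satisfies

$$(z_1+\dots+z_L)^T(b-Ax)=1-f_L^Tx=1,$$

and so $\|b-Ax\|^2\ge1/L$. ∎

This example has $M=2n$ atoms, and $\log M=O(kT)$. Theorem 4.3(b) thus gives a randomized error of order $W^2/(kT^3)$ on the same class of problems for which deterministic methods have error of order $W^2/(T\log2T)$.

## 6. Looking ahead

One regime remains open. For a general convex set and $k<T$, the bounds of Theorems 4.3(a) and 5.1 differ by the factor $T/k$. This factor comes from the variance of the random centers. The penalty of section 2.3 removes it when $\log M\le kT$, and we do not know whether a comparable penalty can be learned for every $K$.

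Our bounds count only passes. The method stores a dense sketch with $N$ rows and solves a convex program at each inner step. In parts (b) and (c) of Theorem 4.3 that program has one variable per atom. Attaining the same number of passes with the small memory footprint of the method in [2] is a natural next problem.
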